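\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\tb}{\theta_{\mathrm b}}
\newcommand{\lmin}{\lambda_{\min\neq0}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\diag}{diag}

\title{Balanced LoRA Beyond Interpolation:\\ Sharp Bounds on the Gap to Optimal Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank adapter has many factorizations, and the choice among them changes the condition number of the fine-tuning loss. Balanced factors are known to be optimal for matrix factorization. For non-linear networks, they were known only to minimize an upper bound on the condition number, for one adapter that fits the data exactly. We compare balanced factors directly with the best factorization, for general smooth losses and without interpolation. Let $\chi$ be the condition number of the loss in weight space, along the directions that the adapters can reach. At any non-degenerate local minimizer with one adapter, balancing is optimal up to the factor
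\[
\max\{\chi,\ \chi^{3/2}-2\chi+2\chi^{1/2}\},
\]
and this factor is the best possible for every $\chi$. Under interpolation, the best factor is $\chi$, for any number of adapters. With two adapters and no interpolation, there is no bound in terms of $\chi$ alone once $\chi>1$. One more parameter, which compares the scales of the adapters, restores a bound, and we find the best one for $\chi\ge4$.
\end{abstract}

\section{Introduction}

Low-Rank Adaptation (LoRA) \citep{hu} fine-tunes a frozen weight matrix by adding a product $AB$, with $A\in\R^{a\times r}$ and $B\in\R^{r\times b}$. Replacing $(A,B)$ by $(AR,R^{-1}B)$ leaves the model unchanged. It does change the Hessian of the loss, and with it the local convergence rate of gradient descent.

\citet{castin} propose to use this freedom to keep the factors \emph{balanced}, meaning $A^\top A=BB^\top$. Their method, BaLoRA, rests on two results. For the loss $\frac12\|AB-Z\|_F^2$, they compute the condition number of balanced minimizers and identify it as optimal. For the loss $\frac12\|h(AB)-Z\|_F^2$ of a general network $h$, they prove that the condition number satisfies
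\begin{equation}\label{eq:source}
\kappa(A,B)\le \kappa(Dh(AB))^2\,\frac{\sigma_1(A)^2+\sigma_1(B)^2}{\min(\sigma_r(A)^2,\sigma_r(B)^2)}
\qquad\text{when } h(AB)=Z,
\end{equation}
and that balancing minimizes the right-hand side (their Proposition 2.7). They leave the non-interpolating regime open.

Bound \eqref{eq:source} concerns one adapter, and it requires that adapter to fit the data exactly. Moreover, the minimizer of an upper bound may be far from the minimizer of $\kappa$ itself. In this paper, we study the ratio between the condition number of balanced factors and the smallest condition number over all factorizations of the same adapters. Our bounds are stated in terms of the condition number $\chi$ of the loss in weight space, which can be taken to be $\kappa(Dh)^2$ in the setting of \eqref{eq:source}. We obtain the following results.
\begin{itemize}[leftmargin=*]
\item Under interpolation, the worst-case ratio is exactly $\chi$, for any number of jointly trained adapters. (Section~\ref{sec:interp})
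\item For one adapter, we remove the interpolation assumption. The worst-case ratio is exactly $\chi$ for $\chi\le4$, and exactly $\chi^{3/2}-2\chi+2\chi^{1/2}$ for $\chi\ge4$. This bound does not involve the dimensions, the spectrum of the adapter or the size of the residual. (Section~\ref{sec:one})
\item For several adapters without interpolation, the ratio is unbounded for every $\chi>1$. Its worst case grows linearly with the mismatch between the smallest singular values of the adapters, and we compute it for $\chi\ge4$. (Section~\ref{sec:several})
\item These constants limit how much any other rule for refactorizing the adapters can improve on the local rate of BaLoRA with gradient descent. (Section~\ref{sec:algo})
\end{itemize}

\subsection{Related Works}

\textbf{Conditioning of factorized losses.}
The closest work is \citet{castin}. Their proof of \eqref{eq:source}, together with the reverse singular value inequality, bounds our ratio by $\chi^2$ under interpolation. \citet{valavi} study Hessian eigenvalues along the orbits of critical points in matrix factorization. For general losses, \citet{luo} prove sandwich inequalities between the factorized Hessian and the Riemannian Hessian on the fixed-rank manifold. We start from the same correspondence between the two Hessians. \citet{mcrae} uses the qualitative fact that balancing preserves second-order criticality.

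\textbf{Sharpness of linear networks.}
The largest Hessian eigenvalue at the minimizers of linear networks is studied by \citet{mulayoff}, \citet{marion} and \citet{kamber}. Recently, \citet[Theorem 8]{fang} showed that balanced minimizers of a two-layer linear network are at most $\sqrt\chi$ times sharper than the flattest ones, where $\chi$ is the condition number of the input covariance, and that this is tight. They also treat deeper networks. Their widths are large enough for the gradient with respect to the product to vanish. Proposition~\ref{prop:max} shows that their two-layer constant remains valid for full-rank adapters with general losses and non-zero gradient. Our main results concern the other end of the spectrum, where the gradient does change the answer.

\textbf{Balancing and rescaling.}
Gradient flow conserves $A^\top A-BB^\top$ \citep{du}. RefLoRA \citep{zhang}, like BaLoRA, restores balance during training. Our guarantees are in the spirit of the theorem of \citet{sluis}, which compares a simple equilibration of a matrix with its best diagonal scaling.

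\section{Balanced Minimizers Are Best Conditioned up to a Sharp Factor}\label{sec:theory}

We consider $n$ adapters $\theta=(A_\ell,B_\ell)_{\ell\le n}$, with $A_\ell\in\R^{a_\ell\times r_\ell}$, $B_\ell\in\R^{r_\ell\times b_\ell}$ and $r_\ell<\min(a_\ell,b_\ell)$, and a loss
\[
f(\theta)=g(A_1B_1,\dots,A_nB_n).
\]
The function $g$ contains the frozen network, the data and the training criterion, which need not be a squared error. Fix $X=(X_\ell)_\ell$ with $\operatorname{rk}X_\ell=r_\ell$, and assume that $g$ is $C^2$ near $X$. Let
\[
\M=\{\theta: A_\ell B_\ell=X_\ell\text{ for all }\ell\},\qquad G=(G_\ell)_\ell=\nabla g(X).
\]

\paragraph{Assumptions.}
Let $T$ be the tangent space at $X$ to the product of the fixed-rank manifolds. It consists of the tuples $(D_\ell B_\ell+A_\ell E_\ell)_\ell$, for any $\theta\in\M$. Let $Q$ be the symmetric operator on $T$ obtained by restricting the quadratic form $\nabla^2g(X)$. We make two assumptions throughout.
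\begin{enumerate}[label=(A\arabic*)]
\item The points of $\M$ are non-degenerate local minimizers: $\nabla f=0$, $\nabla^2f\succeq0$, and the kernel of $\nabla^2f$ has the dimension $\sum_\ell r_\ell^2$ forced by the invariance.
\item There are $0<\mu\le L$ with $\mu I\preceq Q\preceq LI$. We set $\chi=L/\mu$.
\end{enumerate}
By Lemma~\ref{lem:hess}, (A1) holds on all of $\M$ if it holds at one point. Assumption (A2) concerns only the point $X$ and the directions in $T$, so $g$ need not be convex. In the setting of \eqref{eq:source}, where $Dh$ is injective, both assumptions hold with $\chi=\kappa(Dh(X))^2$.

\paragraph{The ratio to the best factorization.}
Write $\lmax(\theta)$ and $\lmin(\theta)$ for the largest and the smallest non-zero eigenvalue of $\nabla^2f(\theta)$, and $\kappa(\theta)$ for their quotient. Let $\tb\in\M$ be balanced in every adapter. All such points have the same Hessian spectrum (Appendix~\ref{app:blocks}). We study
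\[
\Rat=\frac{\kappa(\tb)}{\inf_{\theta\in\M}\kappa(\theta)}\ \ge1 .
\]
The top of the spectrum obeys the same bound in all the regimes below, as we prove in Appendix~\ref{app:max}.

\begin{proposition}\label{prop:max}
For every $\theta\in\M$, one has $\lmax(\tb)\le\sqrt\chi\,\lmax(\theta)$.
\end{proposition}

The next three theorems control the bottom of the spectrum. Their upper bounds are proved in Appendix~\ref{app:min}, and the matching examples are built in Appendix~\ref{app:examples}. In each example, $g$ is a regression loss $\frac12\|h(\cdot)-Z\|^2$ with $h$ linear and invertible, and $\M$ is the set of global minimizers of $f$.

\subsection{The Interpolating Case}\label{sec:interp}

We first assume that $G=0$, which holds for a regression loss when $h(X)=Z$.

\begin{theorem}\label{thm:interp}
Assume $G=0$, with $n$ arbitrary. Then $\lmin(\theta)\le\sqrt\chi\,\lmin(\tb)$ for every $\theta\in\M$, and
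\[
\Rat\le\chi .
\]
For every $\chi\ge1$, there is an instance with one adapter and $\Rat=\chi$.
\end{theorem}

In the setting of \eqref{eq:source}, this reads $\kappa(\tb)\le\kappa(Dh)^2\inf_\M\kappa$. In particular, balanced minimizers need not be optimal once the curvature of $g$ is anisotropic.

\subsection{The Non-Interpolating Case}\label{sec:one}

When the rank constraint prevents an exact fit, $G$ adds an indefinite term to the Hessian. This term can almost cancel $Q$, so $\lmin(\tb)$ can be arbitrarily small for given $Q$ and $X$. Our main theorem shows that all the other factorizations then degenerate at the same rate.

\begin{theorem}\label{thm:one}
Assume $n=1$, with $G$ arbitrary. For every $\theta\in\M$,
\[
\lmin(\theta)\le\max\bigl\{\sqrt\chi,\ 1+(\sqrt\chi-1)^2\bigr\}\,\lmin(\tb).
\]
Consequently,
\[
\Rat\le C(\chi):=
\begin{cases}
\chi & \text{if }1\le\chi\le4,\\
\chi^{3/2}-2\chi+2\chi^{1/2} & \text{if }\chi\ge4.
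\end{cases}
\]
For every $\chi\ge1$, the supremum of $\Rat$ over all instances with one adapter equals $C(\chi)$.
\end{theorem}

A residual therefore has no effect on the worst case up to $\chi=4$. Beyond that value, it raises the exponent from $1$ to $3/2$.

The loss $\frac12\|AB-Z\|_F^2$ with $\sigma_r(Z)>\sigma_{r+1}(Z)$ has $\chi=1$, and Theorem~\ref{thm:one} gives $\Rat=1$. This is the conclusion that \citet{castin} draw from their Proposition 2.6. When $\operatorname{rk}Z>r$, that proposition shows that balancing maximizes a lower bound on $\lmin$. Our theorem confirms that it maximizes $\lmin$ itself.

\subsection{The Multi-Adapter Case}\label{sec:several}

If $Q$ is block diagonal across the adapters, so is $\nabla^2 f$, and the bounds of Theorem~\ref{thm:one} carry over block by block. In general, the answer depends on the relative scales of the adapters, through
\[
\tau=\frac{\max_\ell\sigma_{r_\ell}(X_\ell)}{\min_\ell\sigma_{r_\ell}(X_\ell)}.
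\]

\begin{theorem}\label{thm:several}
Let $n$ and $G$ be arbitrary. If $\chi\ge4$, then $\lmin(\theta)\le\bigl(1+\tau(\sqrt\chi-1)^2\bigr)\lmin(\tb)$ for every $\theta\in\M$, and
\begin{equation}\label{eq:several}
\Rat\le\sqrt\chi\,\bigl(1+\tau(\sqrt\chi-1)^2\bigr).
\end{equation}
If $\chi<4$, then $\Rat\le\sqrt\chi\,(1+\tau)$. Conversely, for every $\chi>1$ and $\tau\ge1$, the supremum of $\Rat$ over instances with two adapters is at least the right-hand side of \eqref{eq:several}.
\end{theorem}

The number of adapters does not enter these bounds. On the other hand, any $\chi>1$ allows balancing to be arbitrarily suboptimal as $\tau\to\infty$. In our example, the flattest direction of the loss is shared between a large adapter and a small one. The balanced factors of the small adapter must move far to follow this direction, and unbalancing them shortens the move.

\section{Consequences for BaLoRA}\label{sec:algo}

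BaLoRA-GD \citep{castin} rebalances the factors after each gradient step. We compare it with other ways of choosing the factors. A \emph{refactorization rule} is a $C^1$ map $\varphi$ that assigns a factorization to each tuple $X'$ of ranks $(r_\ell)_\ell$ near $X$. It may depend on $g$ in any way. Writing $\pi(\theta)=(A_\ell B_\ell)_\ell$, the rule $\varphi$ and a step size $\alpha$ define the iteration
\[
F(X')=\pi\bigl(\varphi(X')-\alpha\nabla f(\varphi(X'))\bigr).
\]
Let $q(\varphi)$ be the spectral radius of $DF(X)$ for the best $\alpha$, and let $\mathcal I(\varphi)=1/\log(1/q(\varphi))$, with $\mathcal I=0$ if $q=0$. This is the asymptotic number of steps that the linearized iteration needs to divide the error by $e$. The next result is proved in Appendix~\ref{app:algo}.

\begin{proposition}\label{prop:algo}
Near $X$, the products computed by BaLoRA-GD follow the iteration of a rule $\varphi_{\mathrm b}$. For every rule $\varphi$,
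\[
\mathcal I(\varphi_{\mathrm b})\le\Rat\,\bigl(\mathcal I(\varphi)+\tfrac12\bigr).
\]
\end{proposition}

For one adapter, a rule that knows the exact Hessian can thus gain at most the factor $C(\chi)$ over BaLoRA-GD, up to half a step.

\section{Conclusion}

We have determined how far balanced factors can be from optimal conditioning for one adapter, with or without interpolation. The same holds for several adapters under interpolation, or when $\chi\ge4$. For several non-interpolating adapters with $1<\chi<4$, we obtain the order of growth in $\tau$ but not the exact constant. All our results are local, compare factorizations of the same adapters, and concern the Euclidean condition number. They do not describe the dynamics of Adam.

\appendix

\section{Structure of the Hessian along $\M$}

\subsection{Reduction to the tangent space}

For $\theta\in\M$, let $J=D\pi(\theta)$, so that $J(D,E)=(D_\ell B_\ell+A_\ell E_\ell)_\ell$. This map is onto $T$, and its kernel has dimension $\sum_\ell r_\ell^2$. Hence $\nabla f(\theta)=0$ if and only if $G\perp T$. Define symmetric operators $K_\theta=JJ^*\succ0$ and $S$ on $T$ by
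\[
K_\theta W=(A_\ell A_\ell^\top W_\ell+W_\ell B_\ell^\top B_\ell)_\ell,\qquad
\langle W,SW\rangle=2\sum_\ell\langle G_\ell,W_\ell X_\ell^+W_\ell\rangle ,
\]
where $X_\ell^+$ is the pseudoinverse. The operator $Q+S$ is the Riemannian Hessian of $g$, and the following correspondence is known \citep{luo}.

\begin{lemma}\label{lem:hess}
If $G\perp T$, then $\nabla^2f(\theta)=J^*(Q+S)J$. In particular, (A1) is equivalent to $G\perp T$ and $Q+S\succ0$. The non-zero eigenvalues of $\nabla^2f(\theta)$ are then the eigenvalues of $K_\theta(Q+S)$.
\end{lemma}

\begin{proof}
With $W=J(D,E)$, the second derivative of $f$ in the direction $(D,E)$ is $\langle W,QW\rangle+2\sum_\ell\langle G_\ell,D_\ell E_\ell\rangle$. Since $X_\ell^+=B_\ell^+A_\ell^+$, the difference $W_\ell X_\ell^+W_\ell-D_\ell E_\ell$ is a sum of terms with left factor $A_\ell$ or right factor $B_\ell$. These are orthogonal to $G_\ell$, which gives the formula. The other claims follow because $J$ is onto.
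\end{proof}

\subsection{Block decomposition}\label{app:blocks}

Fix an adapter and drop the index $\ell$. Since $G\perp T$, we can choose orthonormal bases in which
\[
X=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad
G=\begin{pmatrix}0&0\\0&-\diag(t_j)\end{pmatrix},\qquad
T=\left\{\begin{pmatrix}C&Y'\\Y&0\end{pmatrix}\right\}.
\]
Here $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$ with $\sigma_1\ge\dots\ge\sigma_r>0$, and $\diag(t_j)$ is rectangular with $\|G\|_2=t_1\ge t_2\ge\dots\ge0$. Every factorization has the form $A=\binom{\Sigma^{1/2}R}{0}$, $B=(R^{-1}\Sigma^{1/2}\ \ 0)$ with $R$ invertible. Put
\[
P=RR^\top,\qquad M=\Sigma^{1/2}P\Sigma^{1/2},\qquad N=\Sigma^{1/2}P^{-1}\Sigma^{1/2}.
\]
The balancing condition reads $P\Sigma P=\Sigma$, that is $M^2=\Sigma^2$, that is $P=I$. So $K:=K_{\tb}$ is the same for all balanced points, and so is the Hessian spectrum.

Let $y_j\in\R^r$ be the $j$-th row of $Y$, and $y_j'\in\R^r$ the $j$-th column of $Y'$. The operator $K_\theta$ acts by
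\[
C\mapsto MC+CN,\qquad y_j\mapsto Ny_j,\qquad y_j'\mapsto My_j',
\]
and $K$ corresponds to $M=N=\Sigma$. The adapter contributes $-2\sum_jt_j\,y_j^\top\Sigma^{-1}y_j'$ to $\langle W,SW\rangle$. Define on $T$
\[
\Pi=K^{1/2}K_\theta^{-1}K^{1/2},\qquad \Gamma=-K^{1/2}SK^{1/2},\qquad H=K^{1/2}QK^{1/2}-\Gamma .
\]
The operators $K$, $\Pi$ and $\Gamma$ are block diagonal, with three kinds of blocks for each adapter.
\begin{itemize}[leftmargin=*]
\item \textbf{The core block} $C$. Here $\Gamma=0$, and $K$ has eigenvalues $\sigma_i+\sigma_j$.
\item \textbf{Paired blocks} $(y_j,y_j')$, for $j\le\min(a,b)-r$. There is at least one. Here
\[
K=\begin{pmatrix}\Sigma&0\\0&\Sigma\end{pmatrix},\qquad
\Pi=\begin{pmatrix}P&0\\0&P^{-1}\end{pmatrix},\qquad
\Gamma=t_j\Xi,\quad\text{where }\ \Xi=\begin{pmatrix}0&I\\I&0\end{pmatrix}.
\]
\item \textbf{Unpaired blocks}, given by the remaining $y_j$ or $y_j'$. Here $\Gamma=0$ and $K=\Sigma$.
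\end{itemize}
In particular, $\Gamma$ commutes with $K$. We assume no block structure for $Q$, and $P$ need not commute with $\Sigma$. By Lemma~\ref{lem:hess},
\begin{equation}\label{eq:rayleigh}
\lmin(\theta)=\min_{w\ne0}\frac{\langle w,Hw\rangle}{\langle w,\Pi w\rangle},\qquad
\lmax(\theta)=\max_{w\ne0}\frac{\langle w,Hw\rangle}{\langle w,\Pi w\rangle},
\end{equation}
and $\Pi=I$ when $\theta=\tb$.

\section{Upper bounds}

Dividing $g$ by $\mu$, we assume $I\preceq Q\preceq\chi I$. Then
\begin{equation}\label{eq:sandwich}
K-\Gamma\preceq H\preceq\chi K-\Gamma .
\end{equation}
Replacing $g$ by $c^{-2}g(c\,\cdot)$ and $\theta$ by $\theta/\sqrt c$ preserves $Q$ and divides all Hessian eigenvalues by $c$. We therefore also assume $\min_\ell\sigma_{r_\ell}(X_\ell)=1$, so that $K\succeq I$. Finally, we assume $\chi>1$. The case $\chi=1$ follows by enlarging $L$ and passing to the limit. We write
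\[
s=\sqrt\chi,\qquad d=s-1,\qquad \gamma=\max_\ell\|G_\ell\|_2=\|\Gamma\|_2 .
\]

The proofs first bound $\Pi$ by functions of the commuting operators $K$ and $\Gamma$. They then eliminate $Q$ using an eigenvector of $H$, which leaves an inequality between scalars.

\subsection{Eliminating the factorization}

\begin{lemma}\label{lem:reflect}
Let $\Lambda,m>0$.
\begin{enumerate}[label=(\alph*)]
\item If $K-\Gamma\preceq\Lambda\Pi$, then $\Lambda\Pi\preceq\Gamma+(\Lambda^2I-\Gamma^2)K^{-1}$.
\item If $m\Pi\preceq\chi K-\Gamma$, then $\gamma+m\le\chi\tau$. Moreover, for every odd function $u$ on $[-\gamma,\gamma]$ with $|u(t)|\le\min(|t|,m)$,
\[
m\Pi\succeq u(\Gamma)+\chi^{-1}\bigl(m^2I-u(\Gamma)^2\bigr)K^{-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We argue block by block. On a paired block, $\Pi\succeq\pm\Xi$, because $y^\top Py+y'^\top P^{-1}y'\ge2|y^\top y'|$. Thus $c\Pi+v\Xi\succ0$ whenever $|v|<c$. Since $\Xi\Pi\Xi=\Pi^{-1}$, we have $(c\Pi^{-1}+v\Xi)(c\Pi-v\Xi)=(c^2-v^2)I$. Therefore
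\begin{equation}\label{eq:inverse}
c\Pi-v\Xi=(c^2-v^2)\,\Xi\,(c\Pi+v\Xi)^{-1}\,\Xi\qquad\text{for }|v|<c .
\end{equation}
Note also that $\Xi K^{-1}\Xi=K^{-1}$.

(a) On a paired block with $\Gamma=t\Xi$, $t\ge0$, the hypothesis is $\Lambda\Pi+t\Xi\succeq K\succ0$. Testing it on $(y,-Py)$ gives $t<\Lambda$. Then \eqref{eq:inverse} gives $\Lambda\Pi-t\Xi\preceq(\Lambda^2-t^2)K^{-1}$, as required.

On the core block, the hypothesis is $K_\theta\preceq\Lambda I$, so $\|M\|_2+\|N\|_2\le\Lambda$. Now $M=\Sigma N^{-1}\Sigma\succeq\Sigma^2/\|N\|_2$, and likewise $N\succeq\Sigma^2/\|M\|_2$. By the Cauchy--Schwarz inequality,
\[
\frac{\sigma_i^2}{\|N\|_2}+\frac{\sigma_j^2}{\|M\|_2}\ge\frac{(\sigma_i+\sigma_j)^2}{\Lambda}.
\]
Hence $K_\theta\succeq K^2/\Lambda$ on the core block. The same holds on unpaired blocks, since $M,N\succeq\Sigma^2/\Lambda$. Inverting gives $\Lambda\Pi\preceq\Lambda^2K^{-1}$ on these blocks.

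(b) On a paired block, the hypothesis is $m\Pi+t\Xi\preceq\chi K$. As $\Pi\succeq\Xi$, this implies $(m+t)\Xi\preceq\chi K$, so $m+t\le\chi\sigma_r\le\chi\tau$. This proves the first claim.

Conjugating the hypothesis by $\diag(I,-I)$ replaces $t$ by $-t$. Taking convex combinations,
\begin{equation}\label{eq:allv}
m\Pi+v\Xi\preceq\chi K\qquad\text{for all }|v|\le t .
\end{equation}
Take $v=u(t)$, so that $u(\Gamma)=v\Xi$ by oddness. If $|v|<m$, then \eqref{eq:inverse} and \eqref{eq:allv} give $m\Pi-v\Xi\succeq\chi^{-1}(m^2-v^2)K^{-1}$. If $|v|=m$, this inequality is just $\Pi\succeq\pm\Xi$.

Finally, \eqref{eq:allv} with $v=0$ gives $M,N\preceq(\chi/m)\Sigma^2$. Since $\sigma_i^2+\sigma_j^2\le(\sigma_i+\sigma_j)^2$, we get $K_\theta\preceq(\chi/m)K^2$ on the core and unpaired blocks. Hence $m\Pi\succeq\chi^{-1}m^2K^{-1}$ there, which is the claim because $u(0)=0$.
\end{proof}

\subsection{Eliminating the curvature}

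For a unit vector $w\in T$ and a function $\phi(t,k)$, write $\E[\phi]=\langle w,\phi(\Gamma,K)w\rangle$. This is an average of $\phi$ over the joint eigenvalues $(t,k)$ of $(\Gamma,K)$, which satisfy $|t|\le\gamma$ and $k\ge1$. The next lemma uses the standard device behind the Kantorovich inequality.

\begin{lemma}\label{lem:kant}
If $Hw=\lambda w$ and $\|w\|=1$, then $\E[\Phi/k]\le0$, where
\[
\Phi(t,k)=\chi k^2-(\chi+1)(\lambda+t)k+(\lambda+t)^2 .
\]
\end{lemma}

\begin{proof}
Let $z=K^{1/2}w$. Then $Qz=K^{-1/2}(\lambda I+\Gamma)w$, so
\[
\|z\|^2=\E[k],\qquad\langle z,Qz\rangle=\E[\lambda+t],\qquad\|Qz\|^2=\E[(\lambda+t)^2/k].
\]
Thus $\E[\Phi/k]=\langle z,(Q-I)(Q-\chi I)z\rangle\le0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:max}}\label{app:max}

Let $\lambda=\lmax(\tb)$, with unit eigenvector $w$ of $H$, and set $\Lambda=\lambda/s$. Suppose that $\lmax(\theta)<\Lambda$. By \eqref{eq:rayleigh} and \eqref{eq:sandwich}, $K-\Gamma\preceq H\prec\Lambda\Pi$. Lemma~\ref{lem:reflect}(a) then gives
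\[
\lambda<\Lambda\langle w,\Pi w\rangle\le\E\bigl[t+(\Lambda^2-t^2)/k\bigr].
\]
Since $\Lambda^2=\lambda^2/\chi$, expanding both sides shows that
\[
\Phi(t,k)+(\chi-1)\bigl[(\lambda-t)k-\Lambda^2+t^2\bigr]=\frac{(\chi k-\lambda-\chi t)^2}{\chi}.
\]
Divide by $k$ and apply $\E$. The left-hand side becomes negative, by Lemma~\ref{lem:kant} and the previous inequality. The right-hand side is non-negative, a contradiction. \qed

\subsection{A scalar inequality}

Each of the three theorems asserts that $\lmin(\theta)\le\rho\,\lmin(\tb)$, in one of the following regimes:
\begin{enumerate}[label=(\roman*)]
\item $\gamma=0$ and $\rho=s$;
\item $\tau=1$ and $\rho=\max\{s,1+d^2\}$;
\item $d\ge1$, $\tau\ge1$ and $\rho=1+\tau d^2$.
\end{enumerate}
In all three we have $\rho\ge s$, or equivalently
\begin{equation}\label{eq:rhos}
(s+1)(\rho-1)\ge(s-1)(\rho+1).
\end{equation}

\begin{lemma}\label{lem:scalar}
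In any of these regimes, let $\lambda>0$ and $m=\rho\lambda$, and assume $\gamma+m\le\chi\tau$. For a parameter $\eta>0$, put
\[
\Psi(t,v,k)=\Phi(t,k)+\eta\Bigl[(v-\lambda)k+\frac{m^2-v^2}{\chi}\Bigr].
\]
There exist $\eta>0$ and an odd function $u$ with $|u(t)|\le\min(|t|,m)$ such that $\Psi(t,u(t),k)\ge0$ for all $|t|\le\gamma$ and $k\ge1$.
\end{lemma}

\begin{proof}
We start with three observations. First, $\chi k^2+(\lambda+t)^2\ge2s(\lambda+t)k$, so for all $k>0$,
\begin{equation}\label{eq:sat}
\Psi(t,m,k)\ge k\bigl[\eta(m-\lambda)-d^2(\lambda+t)\bigr].
\end{equation}
Second, if $\eta=\chi-1$, expanding and using $m^2\ge\chi\lambda^2$ gives
\begin{equation}\label{eq:square}
\Psi(t,t,k)=\frac{(\chi k-\chi\lambda-t)^2}{\chi}+(\chi-1)\Bigl(\frac{m^2}{\chi}-\lambda^2\Bigr)\ge0 .
\end{equation}
Third, $\lambda+\gamma\le\chi\tau-(\rho-1)\lambda$ by assumption. In regimes (ii) and (iii) with $d\ge1$, we have $\rho-1=\tau d^2$, and so
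\begin{equation}\label{eq:budget}
d^2(\lambda+\gamma)\le(\rho-1)(\chi-d^2\lambda)\le(\rho-1)(\chi-\lambda).
\end{equation}
The inequality between the two outer terms also holds in regime (ii) with $d<1$. There $\rho-1=d$ and $s\lambda=m\le\chi$, so that
$d(\chi-\lambda)-d^2(\chi-d\lambda)=d(1-d)(\chi-s\lambda)\ge0$.

\paragraph{Case 1: $\gamma\le m$.}
Take $\eta=\chi-1$ and $u(t)=t$, and apply \eqref{eq:square}. This settles regime (i).

In the remaining cases $\gamma>m$. In regime (ii), this forces $m<\chi/2$. Since $\rho\ge1+d^2=\chi/2+(s-2)^2/2$, it also forces $\lambda<1$.

\paragraph{Case 2: $\gamma>m$ and $\lambda>1$.}
We are then in regime (iii). Take $\eta=\chi-1$ and $u(t)=\operatorname{sign}(t)\min(|t|,m)$. For $|t|\le m$, apply \eqref{eq:square}. For $m\le t\le\gamma$, apply \eqref{eq:sat} and \eqref{eq:budget}, noting that $(\rho-1)(\chi-\lambda)\le(\rho-1)(\chi-1)\lambda=\eta(m-\lambda)$. For the negative values, let $t\ge m$. Using $\chi k^2+(t-\lambda)^2\ge2s(t-\lambda)k$ and then \eqref{eq:rhos},
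\begin{align*}
\Psi(-t,-m,k)&\ge k\bigl[(s+1)^2(t-\lambda)-(\chi-1)(m+\lambda)\bigr]\\
&\ge k\lambda(s+1)\bigl[(s+1)(\rho-1)-(s-1)(\rho+1)\bigr]\ge0 .
\end{align*}

\paragraph{Case 3: $\gamma>m$ and $\lambda\le1$.}
Take
\[
\eta=\frac{\chi-\lambda}{\lambda},\qquad
t_0=\frac{\eta m}{\chi+1-2\lambda}=\frac{\rho(\chi-\lambda)}{\chi+1-2\lambda},\qquad
u(t)=m\operatorname{sign}(t)\min\Bigl(\frac{|t|}{t_0},1\Bigr).
\]
Since $\lambda\le1$, we have $t_0\le\rho$. We also have $2\lambda\le\chi$: in regime (ii) because $\lambda\le m<\chi/2$, and in regime (iii) because $\chi\ge4$. Hence
\[
t_0-m=\frac{\rho(1-\lambda)(\chi-2\lambda)}{\chi+1-2\lambda}\ge0,
\]
which gives $|u(t)|\le\min(|t|,m)$.

\emph{The range $|t|\ge t_0$.} Here $\eta(m-\lambda)=(\rho-1)(\chi-\lambda)$. By \eqref{eq:rhos},
\[
d^2(\lambda+t_0)\le d^2(1+\rho)\le(\chi-1)(\rho-1)\le\eta(m-\lambda).
\]
Together with \eqref{eq:sat} and \eqref{eq:budget}, this yields
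\begin{equation}\label{eq:plus}
\Psi(t,m,k)\ge0\qquad\text{for }t_0\le t\le\max(\gamma,t_0)\text{ and }k>0 .
\end{equation}
The negative values follow from \eqref{eq:plus}, because for $t\ge t_0$ and $k\ge1$,
\[
\Psi(-t,-m,k)-\Psi(t,m,k)=2(\chi+1)tk-4\lambda t-2\eta mk\ge2k\bigl[(\chi+1-2\lambda)t-\eta m\bigr]\ge0 .
\]

\emph{The range $|t|\le t_0$.} Write $t=\beta t_0$, $u(t)=\beta m$ and $k=1+x$, with $|\beta|\le1$ and $x\ge0$. Using $(1+\eta)\lambda=\chi$ and $\eta m=(\chi+1-2\lambda)t_0$, we obtain
\[
\Psi(\beta t_0,\beta m,1+x)=\chi x^2+\chi(1-\lambda)x+c_0-2\lambda t_0\beta x+c_1\beta^2,
\]
where $c_0=\eta(m^2/\chi-\lambda^2)\ge0$ and $c_1=t_0^2-\eta m^2/\chi$. This is non-negative for $\beta=0$. For $\beta\neq0$, it is at least
\[
\chi x^2+|\beta|\chi(1-\lambda)x+\beta^2c_0-2\lambda t_0|\beta|x+c_1\beta^2=\beta^2\,\Psi\bigl(t_0,m,1+x/|\beta|\bigr),
\]
which is non-negative by \eqref{eq:plus}.
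\end{proof}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:interp}, \ref{thm:one} and \ref{thm:several}}\label{app:min}

Take $\rho$ as in regime (i), (ii) or (iii), respectively. Let $\lambda=\lmin(\tb)$, with unit eigenvector $w$ of $H$, and set $m=\rho\lambda$. Suppose that $\lmin(\theta)>m$. By \eqref{eq:rayleigh} and \eqref{eq:sandwich}, $m\Pi\prec H\preceq\chi K-\Gamma$. Lemma~\ref{lem:reflect}(b) gives $\gamma+m\le\chi\tau$, so we may choose $\eta$ and $u$ as in Lemma~\ref{lem:scalar}. By Lemma~\ref{lem:reflect}(b) again,
\[
\lambda>m\langle w,\Pi w\rangle\ge\E\Bigl[u(t)+\frac{m^2-u(t)^2}{\chi k}\Bigr].
\]
With Lemma~\ref{lem:kant}, this gives $\E[\Psi(t,u(t),k)/k]<0$, which contradicts Lemma~\ref{lem:scalar}.

Hence $\lmin(\theta)\le\rho\,\lmin(\tb)$, and Proposition~\ref{prop:max} gives $\Rat\le s\rho$. In regime (ii), $1+d^2\ge s$ exactly when $\chi\ge4$, so $s\rho=C(\chi)$. For Theorem~\ref{thm:several} with $\chi<4$, note that (A2) also holds with $L=4\mu$. Regime (iii) then gives $\lmin(\theta)\le(1+\tau)\lmin(\tb)$, and we apply Proposition~\ref{prop:max} with the original $\chi$. \qed

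\section{Matching examples}\label{app:examples}

The case $\chi=1$ is trivial, so let $\chi>1$. We keep the notation $s=\sqrt\chi$ and $d=s-1$.

\subsection{Realization by a regression loss}

It suffices to specify $X$, $G\perp T$ and $Q$ with $I\preceq Q\preceq\chi I$ and $Q+S\succ0$. Indeed, decompose $W=W_T+W_\perp$ along $T\oplus T^\perp$, and for $c\ge1$ set
\[
g_c(X+W)=\langle G,W\rangle+\tfrac12\langle W_T,QW_T\rangle+\tfrac c2\|W_\perp\|^2 .
\]
Up to an additive constant, $g_c=\frac12\|h(\cdot)-Z\|^2$ for an invertible linear map $h$. By Lemma~\ref{lem:hess}, (A1) and (A2) hold, and the Hessians on $\M$ do not depend on $c$.

For large $c$, the point $X$ is the unique global minimizer of $g_c$ under the rank constraints. To see this, note that $g_c(X+W)\le0$ implies $\|W_T\|^2+c\|W_\perp\|^2\le2\|G\|\|W_\perp\|$, so $\|W\|=O(c^{-1/2})$. On the other hand, $g_c\ge g_1$, and $X$ is a strict local minimizer of $g_1$ under the rank constraints because $Q+S\succ0$.

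Below, $E_{ij}$ are the matrix units, and $\theta$ is given by a diagonal matrix $P=\diag(p_i)$ in each adapter. Then $K_\theta E_{ij}=(\sigma_ip_i+\sigma_j/p_j)E_{ij}$, where a term is omitted if its index exceeds $r$.

\subsection{Sharpness of Theorem~\ref{thm:interp}}

Take $a=b=4$, $r=3$, $G=0$, $\Sigma=\diag(\chi,\chi,1)$ and $P=\diag(1/s,s,s)$. Let $Q$ multiply $E_{12}$ and $E_{43}$ by $\chi$ and fix the other matrix units of $T$.

At $\tb$, the extreme eigenvalues are $2\chi^2$, on $E_{12}$, and $1$, on $E_{34}$. At $\theta$, we have $M=\diag(s,s^3,s)$ and $N=\diag(s^3,s,1/s)$. The eigenvalue on $E_{12}$ is $2s^3$, the eigenvalue on $E_{43}$ is $s$, and all the others lie between these two. Thus $\kappa(\tb)=2\chi^2$ and $\kappa(\theta)=2\chi$, so $\Rat=\chi$. This also proves that Theorem~\ref{thm:one} is sharp for $\chi\le4$.

\subsection{Sharpness of Theorem~\ref{thm:one}}

Fix $\gamma\in(s,\chi)$, $p>1$, a large $\sigma$ and a small $\delta>0$, and put $k=\gamma/(s-\delta)$. Take $a=6$, $b=5$, $r=4$ and
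\[
\Sigma=\diag(\sigma,\sigma,k,1),\qquad G=-\gamma E_{55},\qquad P=\diag(1/s,\,s,\,1,\,1/p).
\]
Let $e_0=E_{64}$, $e_\pm=(E_{53}\pm E_{35})/\sqrt2$ and $V=\operatorname{span}(e_0,e_+)$. In the basis $(e_0,e_+)$, set
\[
Q|_V=\begin{pmatrix}s&\sqrt s\,d\\ \sqrt s\,d&s+d^2\end{pmatrix}.
\]
This matrix has trace $\chi+1$ and determinant $\chi$, so its eigenvalues are $1$ and $\chi$. Let $Q=\chi I$ on $\operatorname{span}(E_{12},E_{54},E_{45})$, and $Q=I$ on the orthogonal complement of these two subspaces in $T$.

\paragraph{Non-degeneracy.}
For $i\le4$, the operator $S$ has eigenvalues $\mp\gamma/\sigma_i$ on $E_{5i}\pm E_{i5}$, and it vanishes on the other matrix units. Hence $V$ is invariant under $Q+S$, and
\[
(Q+S)|_V=\begin{pmatrix}s&\sqrt s\,d\\ \sqrt s\,d&d^2+\delta\end{pmatrix},
\]
which has determinant $s\delta>0$. On $V^\perp$, the eigenvalues of $Q+S$ are at least $\min(\chi-\gamma/\sigma_4,\,1-\gamma/\sigma)$. This number is positive and independent of $\delta$.

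\paragraph{Smallest eigenvalue.}
The plane $V$ is also invariant under $K$ and $K_\theta$. They act on it as $\diag(\nu,k)$, with $\nu=1$ and $\nu=p$ respectively. The product $\diag(\nu,k)(Q+S)|_V$ has determinant $\nu ks\delta$ and trace $\nu s+k(d^2+\delta)$. As $\delta\to0$, the smallest non-zero Hessian eigenvalue is therefore equivalent to $\delta k/(1+kd^2/(s\nu))$. Since $k/s\to\gamma/\chi$,
\begin{equation}\label{eq:limit}
\frac{\lmin(\theta)}{\lmin(\tb)}\longrightarrow\frac{1+\gamma d^2/\chi}{1+\gamma d^2/(\chi p)} .
\end{equation}

\paragraph{Largest eigenvalue.}
The direction $E_{12}$ gives $\lmax(\tb)\ge2\chi\sigma$. The operator $K_\theta^{1/2}QK_\theta^{1/2}$ has eigenvalue $2s\sigma$ on $E_{12}$. It is bounded independently of $\sigma$ on $V\oplus\operatorname{span}(E_{54},E_{45})$. On the remaining directions it equals $K_\theta$, which is at most $2s\sigma I$ for large $\sigma$. Also, $K_\theta^{1/2}SK_\theta^{1/2}$ has norm $\gamma$. Thus $\lmax(\theta)\le2s\sigma+\gamma$ for large $\sigma$, uniformly in small $\delta$.

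\paragraph{Limits.}
Let successively $\delta\to0$, $\sigma\to\infty$, $p\to\infty$ and $\gamma\to\chi$. The lower bound obtained for $\kappa(\tb)/\kappa(\theta)$ tends to $s(1+d^2)$, which equals $C(\chi)$ for $\chi\ge4$.

\subsection{The lower bound in Theorem~\ref{thm:several}}

We move $e_0$ to a second adapter. For the first adapter, take $\gamma\in(s\tau,\chi\tau)$, $k=\gamma/(s-\delta)>\tau$ and
\[
\Sigma=\diag(\sigma,\sigma,k,\tau),\qquad G_1=-\gamma E_{55},\qquad P=\diag(1/s,s,1,1).
\]
The second adapter has size $2\times2$ and rank one, with $X_2=E_{11}$, $G_2=0$ and $P=1/p$. The scale ratio is then $\tau$. Let $e_0$ be the matrix unit $E_{21}$ of the second adapter, and define $V$ and $Q$ as before.

Again $Se_0=0$, $Ke_0=e_0$ and $K_\theta e_0=pe_0$, and $\chi-\gamma/\sigma_4>0$. So the proof of non-degeneracy, the limit \eqref{eq:limit} and the bounds on the largest eigenvalues hold without change. Taking the same limits, now with $\gamma\to\chi\tau$, gives $\sup\Rat\ge s(1+\tau d^2)$. \qed

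\section{Proof of Proposition~\ref{prop:algo}}\label{app:algo}

Start from any smooth local factorization $(A,B)$ of each adapter. Let $P\succ0$ solve $PA^\top AP=BB^\top$, that is,
\[
P=(A^\top A)^{-1/2}\bigl[(A^\top A)^{1/2}BB^\top(A^\top A)^{1/2}\bigr]^{1/2}(A^\top A)^{-1/2},
\]
as in RefLoRA \citep{zhang}. Then $(AP^{1/2},P^{-1/2}B)$ defines a smooth balanced rule $\varphi_{\mathrm b}$. By Appendix~\ref{app:blocks}, two balanced factorizations of the same matrix differ by an orthogonal $R$. Such a change does not affect the product after a gradient step, so $\varphi_{\mathrm b}$ generates the same products as BaLoRA-GD.

Now let $\varphi$ be any rule and $\theta=\varphi(X)$. Differentiating $\pi\circ\varphi=\mathrm{id}$ gives $J\,D\varphi(X)=I$ on $T$. By Lemma~\ref{lem:hess},
\[
DF(X)=J\bigl(I-\alpha J^*(Q+S)J\bigr)D\varphi(X)=I-\alpha K_\theta(Q+S).
\]
Its spectral radius is minimized at $\alpha=2/(\lmax(\theta)+\lmin(\theta))$, so $q(\varphi)=(\kappa(\theta)-1)/(\kappa(\theta)+1)$. The inequalities $\frac2\kappa\le\log\frac{\kappa+1}{\kappa-1}\le\frac2{\kappa-1}$ give
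\[
\frac{\kappa(\theta)-1}{2}\le\mathcal I(\varphi)\le\frac{\kappa(\theta)}{2}.
\]
Therefore $\mathcal I(\varphi_{\mathrm b})\le\kappa(\tb)/2\le\Rat\,\kappa(\theta)/2\le\Rat\,(\mathcal I(\varphi)+\frac12)$. \qed

\end{document}
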